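# Optimal Influence Function for Detecting Mismatched Subjects in Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outliers in two linked data sets are often sought by plotting the influence function (IF) of canonical correlation analysis (CCA). We determine the best possible plot for mismatched subjects, whose two records are each typical but do not belong together. The data are Gaussian, the covariance is unknown, and both dimensions $p,q$ are proportional to the sample size $n$. Let $\theta_j<1$ be the squared canonical correlations divided by their phase transition value, and put

$$\mathcal I=\frac1n\sum_{j,k}\frac{\theta_j\theta_k}{1-\theta_j\theta_k}.$$

Near every such spectrum, the best power that an invariant level-$\alpha$ diagnostic can guarantee is $\Phi(\sqrt{\mathcal I}-z_\alpha)$. Repairing all mismatches has the sharp threshold $\mathcal I=4\log n$. A new IF, computed from the data alone, comes arbitrarily close to both limits. In contrast, the standard IF of every polynomial statistic $\sum_jh(\hat\rho_j^2)$ is strictly inefficient. It has no power when $p+q=n$, and its signal changes sign there.

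**Keywords:** Influence function, Outlier detection, Canonical correlation analysis, Mismatched data, Random matrices.

## 1. Introduction

CCA and its kernel versions are standard tools for relating two sets of measurements on the same subjects. Romanazzi [2] derived the IF of linear CCA. Alam, Fukumizu and Wang [1] derived it for kernel CCA and proposed its index plot for finding outlying subjects in imaging genetics. Their evidence for the plot is experimental. It leaves open when such outliers can be found at all, and whether this IF is the right quantity to plot.

An outlier that is extreme in one data set can be sought in that set alone. The outlier peculiar to two data sets is the **mismatched subject**, caused for example by a sample mix-up [3]. Only the association can expose it, and the association must be learned from the same data.

When the covariance is known, the threshold for matching Gaussian records was found in [4]. For small correlations it is $\sum_j\rho_j^2=4\log n$. Regression with sparse mismatches is studied in [5], and CCA without pairing in [14]. Sharp thresholds are also known for aligning correlated Wigner matrices [6, 7] and for clustering with unknown centers [8]. Our counting of cycles and transpositions follows [4, 6].

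In high dimension, the sample canonical correlations follow Wachter's law [9], and a population correlation below a critical value $\rho_c$ produces no separated eigenvalue [10, 11]; see [13] for related two-view models. For one such correlation, Johnstone and Onatski [12] showed that the log-likelihood ratio is asymptotically a linear spectral statistic. Below $\rho_c$, testing a single subject turns out to require at least order $\sqrt n$ nonzero correlations, where fixed-rank expansions do not apply. To our knowledge, neither the optimal diagnostic nor its power was known.

This paper makes four contributions. First, we construct a prior under which the likelihood of CCA has a product form for a growing number of correlations. Second, we obtain from it a new IF and prove that its index plot is optimal. Third, we find the sharp threshold for repairing every mismatch. Finally, we compute exactly how much the standard IF loses.

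Section 2 reviews CCA and states the model. Section 3 presents the new IF and its algorithm. Section 4 contains the main theorems, Section 5 an example, and Section 6 concluding remarks. The proofs are in the appendix.

## 2. Standard canonical correlation analysis and its influence function

### 2.1. Basic notions

Let the rows of $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{n\times q}$ form $n$ independent centered Gaussian pairs. Their covariance is nonsingular, with canonical correlations $\rho_1\ge\rho_2\ge\cdots$. Let $P$ and $Q$ be the orthogonal projections onto the column spaces of $X$ and $Y$. The squared sample canonical correlations $\hat\rho_j^2$ are the nonzero eigenvalues of $PQP$. Put

$$a=\frac pn,\qquad b=\frac qn,\qquad \sigma_a^2=a(1-a),\qquad\sigma_b^2=b(1-b),\qquad \rho_c^2=\sqrt{\frac{ab}{(1-a)(1-b)}},$$

$$A=\frac{P-aI}{\sigma_a},\qquad B=\frac{Q-bI}{\sigma_b},\qquad W_\ell=\operatorname{tr}(AB)^\ell .$$

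The strength of the association is described by

$$s=\sum_j\rho_j^2,\qquad\theta_j=\frac{\rho_j^2}{\rho_c^2},\qquad t_\ell=\sum_j\theta_j^\ell,\qquad \mathcal I_K=\frac1n\sum_{\ell=1}^Kt_\ell^2 .$$

If $\theta_1<1$, then $\mathcal I_K$ increases to the quantity $\mathcal I$ of the abstract. Since $t_{\ell+K}\le\theta_1^Kt_\ell$,

$$(1-\theta_1^{2K})\,\mathcal I\le \mathcal I_K\le\mathcal I. \tag{1}$$

### 2.2. Contamination model

Row $j$ of $Y$ is filed under subject $\pi(j)$, where $\pi$ is an unknown nonrandom permutation moving at most $m$ indices. We observe $X$ and $\Pi Y$, where $\Pi e_j=e_{\pi(j)}$. Observed quantities carry a tilde, so $\tilde B=\Pi B\Pi^\top$. Subject $i$ is an outlier if $\pi(i)\ne i$. All parameters may vary with $n$, subject to the following assumptions.

**(A1)** $a$ and $b$ converge to limits in $(0,1)$, $s=o(n)$, and $m=o(n)$.

**(A2)** $\limsup\rho_1<\min(1,\lim\rho_c)$.

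Assumption (A2) is needed only for the lower bounds. When $p+q\ge n$, it merely keeps $\rho_1$ away from one.

A procedure is **invariant** if it is unaffected by invertible linear changes of the variables within each data set. Equivalently, it is a function of $(P,\tilde Q)$. This includes procedures built from canonical correlations, canonical variates and their IFs, with any amount of deletion and refitting.

The performance of an invariant procedure depends on the covariance only through the spectrum $\rho=(\rho_j)$. Our lower bounds hold over arbitrarily small neighborhoods of a given spectrum,

$$\mathcal N_\delta=\{\rho':\ \rho_1'\le\rho_1+\delta,\ \ |t_\ell'-t_\ell|\le\delta t_1\text{ for all }\ell\le1/\delta\}.$$

Under (A2), the ratio $\mathcal I'/\mathcal I$ tends to one uniformly on $\mathcal N_\delta$ as $\delta\to0$.

### 2.3. Influence function of standard CCA

Let $f_j,g_j$ be the canonical variates of the observed data, with unit mean square. By [1, 2], the empirical IF of $\sum_jh(\hat\rho_j^2)$ at subject $i$ is

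$$\mathrm{EIF}_i(h)=\sum_jh'(\hat\rho_j^2)\left[2\hat\rho_jf_j(i)g_j(i)-\hat\rho_j^2f_j(i)^2-\hat\rho_j^2g_j(i)^2\right]. \tag{2}$$

It equals $n$ times the derivative with respect to the weight of subject $i$, when that weight enters all three covariance blocks.

## 3. Influence function of the pairing

### 3.1. Representation

**Theorem 3.1.** *Assume (A1), (A2) and $s\to\infty$, and fix $\delta>0$. There is a prior on $\mathcal N_\delta$ under which the density of $(P,Q)$, relative to its law for independent data sets, satisfies*

$$L(P,Q)=\mathrm{const}\cdot(1+o(1))\prod_j\det(I-\theta_jAB)^{-1/2} \tag{3}$$

*uniformly on an event whose probability tends to one.*

The logarithm of the product is $\sum_\ell t_\ell W_\ell/(2\ell)$. The traces $W_\ell$ are familiar from second-order freeness [15].

A mismatch leaves both marginal distributions intact, so weights should act only on the link between the data sets. Separate cross-covariance weights also appear in the robust CCA of [1]. For $\Omega=\operatorname{diag}(\omega)$,

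$$\frac{\partial}{\partial\omega_i}\sum_\ell\frac{t_\ell}{2\ell}\operatorname{tr}(A\Omega\tilde B\Omega)^\ell\Big|_{\Omega=I}=\sum_\ell t_\ell\,[(A\tilde B)^\ell]_{ii}.$$

We call this the **IF of the pairing**. Each unknown $t_\ell$ is estimated by $\tilde W_\ell=\operatorname{tr}(A\tilde B)^\ell$.

### 3.2. Algorithm

> **Input:** the two data matrices and an integer $K\ge1$.
>
> 1. Compute $A$, $\tilde B$, $\tilde W_1,\dots,\tilde W_K$ and $\hat{\mathcal I}=n^{-1}\sum_{\ell\le K}\tilde W_\ell^2$.
> 2. Form $Z=\hat{\mathcal I}^{-1/2}\sum_{\ell\le K}\tilde W_\ell(A\tilde B)^\ell$.
> 3. Plot the index $T_i=\hat{\mathcal I}^{1/2}-Z_{ii}$ against $i$.
> 4. Find the permutation $\hat\pi$ maximizing $\sum_iZ_{i,\hat\pi(i)}$.
>
> **Output:** the indices $T_i$ and the repaired pairing $\hat\pi$.

Step 4 is a linear assignment problem, so the total cost is $O(Kn^3)$.

## 4. Standard and optimal outlier detection

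### 4.1. The optimal index plot

**Theorem 4.1.** *Assume (A1), fix $K$, and let $\mathcal I_K\to I_K\in(0,\infty)$. Then $T_i$ converges in law to $N(0,1)$ if $\pi(i)=i$, and to $N(\sqrt{I_K},1)$ if $\pi(i)\neq i$.*

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Flagging $T_i>z_\alpha$ has limiting level $\alpha$ and power $\Phi(\sqrt{I_K}-z_\alpha)$. By (1) and the next theorem, this is optimal up to an error that decays geometrically in $K$.

**Theorem 4.2.** *Assume (A1), (A2) and $\mathcal I\to I_\infty\in(0,\infty)$, and fix $\delta>0$. Consider any invariant test whose rejection probability under $\pi=\mathrm{id}$ is at most $\alpha+o(1)$ uniformly on $\mathcal N_\delta$. For some spectrum in $\mathcal N_\delta$ and some transposition moving subject $i$, its power is at most $\Phi(\sqrt{I_\infty}-z_\alpha)+o(1)$.*

### 4.2. Repairing all mismatches

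**Theorem 4.3.** *Assume (A1), and fix $\varepsilon,\delta>0$.*

*(i) If $K$ is fixed and $\mathcal I_K\ge(4+\varepsilon)\log n$, then $\Pr(\hat\pi=\pi)\to1$.*

*(ii) Suppose (A2) holds, $m=n^{1-o(1)}$, and $\varepsilon\le\mathcal I\le(4-\varepsilon)\log n$. For every invariant estimator, the probability of recovering $\pi$, minimized over $\mathcal N_\delta$ and over permutations moving at most $m$ indices, tends to zero.*

The competitors in both lower bounds may depend on the central spectrum $\rho$. The algorithm does not.

### 4.3. Masking in the standard influence function

Let $h$ be a fixed polynomial of degree $K\ge1$. By fact (F1) in the appendix, there are nonrandom coefficients such that $\sum_jh(\hat\rho_j^2)=\mathrm{const}+\sum_{\ell=1}^Kc_\ell W_\ell/\ell$. Set $c_0=c_{K+1}=0$ and

$$V=(1-a-b)^2\sum_\ell c_\ell^2+\frac12\sum_{r=0}^K\left[(\sigma_bc_{r+1}-\sigma_ac_r)^2+(\sigma_ac_{r+1}-\sigma_bc_r)^2\right].$$

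**Theorem 4.4.** *Under (A1) with $s=O(\sqrt n)$,*

$$\frac{\mathrm{EIF}_i(h)}{2\sqrt{nV}}+\mathbf 1\{\pi(i)\ne i\}\,\frac{(1-a-b)\sum_\ell c_\ell t_\ell}{\sqrt{nV}}\ \Longrightarrow\ N(0,1).$$

The second sum in $V$ is positive. By Cauchy–Schwarz, the shift of an outlier is therefore smaller than $\sqrt{\mathcal I_K}$ by a constant factor. When $p+q=n$ the shift vanishes for every $h$, and outliers have the same limiting law as correct subjects.

## 5. An example

Suppose $k$ canonical correlations share a value with $\theta<1$ and the others vanish. Then $\mathcal I=k^2\theta^2/(n(1-\theta^2))$, and complete repair becomes possible at

$$k=2\theta^{-1}\sqrt{(1-\theta^2)\,n\log n}.$$

For Pillai's trace, $h(x)=x$, the squared shift of the standard IF is $(1-\theta^2)\,e\,\mathcal I$, where

$$e=\frac{(1-a-b)^2}{(1-a-b)^2+\sigma_a^2+\sigma_b^2}.$$

| $p/n=q/n$ | 0.05 | 0.25 | 0.40 | 0.50 |
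|---|---|---|---|---|
| $e$ | 0.895 | 0.400 | 0.077 | 0 |

## 6. Concluding remarks and future research

Individual mismatched subjects can be found, and even repaired, when every canonical correlation is below the phase transition. The single number $\mathcal I$ governs both tasks. The optimal diagnostic measures the influence of a subject on the link between the data sets, summed over the whole spectrum.

The results concern linear kernels and Gaussian data with $p,q<n$. The lower bounds concern invariant procedures and require (A2). Nonlinear kernels, a fixed fraction of mismatches, and optimality in the presence of correlations above $\rho_c$ remain open.

## Appendix A: Proofs

Write $\tau=n^{-1}\operatorname{tr}$ and $\|\cdot\|$ for the operator norm. A **word** $w$ is a nonempty product in which $A$ and $B$ alternate, and $|w|$ is its length. Constants $c,C$ do not depend on $n$. Limits are proved along arbitrary admissible sequences and are therefore uniform.

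The law of $(A,B)$ is invariant under simultaneous orthogonal conjugation. We may thus conjugate by an independent Haar matrix $O\in SO(n)$ and condition on the original pair. We call this *conditioning on the orbit*.

We use standard bounds for Gaussian matrices and quadratic forms [21], together with the following facts.

**(F1) Two projections** [16]. Almost surely, $\mathbb R^n$ splits into lines and planes invariant under $P$ and $Q$. The lines have nonrandom multiplicities, and $AB\in[-1,1]$ on them. On a plane with squared canonical correlation $x$,

$$\det AB=1,\qquad\operatorname{tr}AB=\frac{x-a-b+2ab}{\sigma_a\sigma_b}.$$

Hence $\operatorname{tr}(AB)^\ell$ on that plane is a polynomial of degree $\ell$ in $x$. For $0<\rho<\min(1,\rho_c)$ and $\theta=\rho^2/\rho_c^2$, it also follows that

$$\det(I-\theta AB)=\mathrm{const}\prod_j\Big(1-\frac{\hat\rho_j^2}{z(\rho)}\Big),\qquad z(\rho)=\frac{(a+(1-a)\rho^2)(b+(1-b)\rho^2)}{\rho^2}. \tag{4}$$

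We have $\operatorname{tr}A=0$ and $A^2=I+(1-2a)A/\sigma_a$, and likewise for $B$. So the trace of a word of length at most $2K$ is a linear combination of $W_1,\dots,W_K$ with bounded coefficients.

**(F2) Freeness** [9, 15]. If $\tau(w)\to0$ for all words, then $\tau(w{w'}^\top)\to\mathbf 1\{w=w'\}$, and the spectral measure of $PQP$ tends to Wachter's law $\nu$. The transform $\Lambda(z)=\int x(z-x)^{-1}d\nu$ solves $z\Lambda(1+\Lambda)=(a+\Lambda)(b+\Lambda)$ with $\Lambda(\infty)=0$. Substitution gives, in the limit,

$$\Lambda(z(\rho))=\frac{\rho^2}{1-\rho^2},\qquad 0<\rho<\min(1,\rho_c). \tag{5}$$

For independent $X$ and $Y$, traces and norms of words converge to their free values [17]. The limiting planes have $|\operatorname{tr}AB|\le2$, so in this case $\|w\|\le C|w|+o_P(1)$.

**(F3) Concentration** [18, 19]. For Lipschitz $F$ on $SO(n)$ and $k\ge2$,

$$\|F-\mathbb EF\|_{L^k}\le C\sqrt{k/n}\,\|\nabla F\|_{L^k}.$$

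**(F4) Weingarten expansion** [20]. For a fixed number of deterministic matrices of bounded norm,

$$\mathbb E\operatorname{tr}\prod_{g=0}^h(OF_gO^\top D_g)=n\sum_{\sigma}\kappa_\sigma(F)\,\tau_{\sigma^c}(D)+O(\|D_h\|_1/n).$$

Here $\sigma$ runs over noncrossing partitions, $\sigma^c$ is the Kreweras complement, $\kappa$ denotes free cumulants, and $\|\cdot\|_1$ is the trace norm. The error has this form because each omitted term has an extra factor $1/n$ and exactly one trace containing $D_h$.

### A.1. Three lemmas

**Lemma A.1.** *Take finitely many deterministic traceless matrices $N$ of bounded norm, and a bounded set of indices. The entries $\sqrt n\,(ONO^\top)_{ij}$ are jointly asymptotically centered Gaussian. The covariance between the $(i,j)$ entry for $N$ and the $(k,l)$ entry for $N'$ is*

$$\delta_{ik}\delta_{jl}\,\tau(N{N'}^\top)+\delta_{il}\delta_{jk}\,\tau(NN').$$

*Divided by $\sqrt{\log n}$, they obey the corresponding Gaussian large deviation principle at speed $\log n$.*

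*Proof.* Represent the required rows of $O$ as $(GG^\top)^{-1/2}G$, with $G$ standard Gaussian. For any fixed $D$, outside probability $n^{-D}$, both $GG^\top/n-I$ and $GNG^\top/n$ are $O(\sqrt{\log n/n})$. The entries thus differ from those of $GNG^\top/\sqrt n$ by $O(\log n/\sqrt n)$.

A linear combination of the latter is a centered Gaussian quadratic form with $O(n)$ eigenvalues, each $O(n^{-1/2})$. If its variance is $\sigma^2$, its log moment generating function is $\lambda^2\sigma^2/2+O(|\lambda|^3/\sqrt n)$ for $|\lambda|=O(\sqrt{\log n})$. This gives the normal limit, and the Gärtner–Ellis theorem gives the rest. ∎

**Lemma A.2.** *Under (A1), $\tau(w)\to0$ in probability for each word, and $W_\ell=t_\ell+o_P(s+\sqrt n)$. If (A2) also holds, then $\|w\|\le C|w|^4+o_P(1)$, with $C$ independent of $w$.*

*Proof.* In canonical coordinates, the paired columns are $\xi_j$ and $\eta_j=\rho_j\xi_j+\sqrt{1-\rho_j^2}\,\xi_j'$. All $\xi_j,\xi'_j$ and all unpaired columns are independent standard Gaussian vectors.

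Choose $\epsilon_n\to0$ so slowly that $J=\{j:\rho_j>\epsilon_n\}$ has $o(n)$ elements. The smallest singular value of $Y$ is of order $\sqrt n$, so setting $\rho_j=0$ outside $J$ changes $Q$ by $O_P(\epsilon_n)$ in norm. Deleting the columns in $J$ is then a change of rank $o(n)$ and leaves independent data sets. By (F2), $\tau(w)\to0$.

Next,, remove a set of $o(n)$ column pairs, with matrices $\Xi,H$. Let $P_0,Q_0,A_0,B_0$ belong to the remaining columns, keeping $a,b$ unchanged. Then

$$A=A_0+UU^\top/\sigma_a,\qquad B=B_0+U'{U'}^\top/\sigma_b, \tag{6}$$

where $U=P_0^\perp\Xi(\Xi^\top P_0^\perp\Xi)^{-1/2}$, and $U'$ is defined likewise from $H$ and $Q_0$.

For a bounded matrix $F$ independent of $(\Xi,H)$, the Hanson–Wright inequality and a net give $n^{-1}\Xi^\top FH=\tau(F)\operatorname{diag}(\rho_j)+o_P(1)$ in norm. The analogous statements hold for $\Xi^\top F\Xi$ and $H^\top FH$. In particular,

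$$U^\top U'/\sqrt{\sigma_a\sigma_b}=\operatorname{diag}(\sqrt{\theta_j})+o_P(1). \tag{7}$$

Expand a word using (6). Suppose two successive low-rank factors are separated by a word $w_0$ in $A_0,B_0$. The resulting block, such as $U^\top w_0U'$, is $o_P(1)$. Indeed, $P_0^\perp w_0Q_0^\perp$ is a linear combination of words, so its normalized trace tends to zero. The other three kinds of block are identical. **Only terms whose low-rank factors are consecutive survive.**

For the norm bound, apply this with the set $J$, after setting the other $\rho_j$ to zero. There are $O(|w|^2)$ surviving terms. By (F2), (7) and $\theta_1<1$, each has norm at most $C|w|^2+o_P(1)$.

For $W_\ell$, remove just the $j$th pair and put $\Psi=W_\ell-\operatorname{tr}(A_0B_0)^\ell$, which is bounded. In the cyclic expansion only the term with all $2\ell$ factors of low rank survives. Hence $\Psi=\theta_j^\ell+o_P(1)$, uniformly in $j$. Removing an unpaired column similarly gives $\Psi=o_P(1)$. The Efron–Stein inequality yields $\operatorname{Var}W_\ell=o(n)$.

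For the mean, regard $\Psi$ as a function of $\rho=\rho_j$ and of finitely many normalized quadratic forms in $\xi_j,\xi_j'$. Outside probability $e^{-cn}$, these forms are bounded and the denominators in $U,U'$ are bounded below after normalization. On that event the function is smooth for $|\rho|\le1/2$. At the limiting values of the forms it equals $(\rho^2/\rho_c^2)^\ell$. So the expected second derivative in $\rho$ also converges, uniformly on this interval.

The expectation is even in $\rho$, by the symmetry $\xi_j'\mapsto-\xi_j'$. Taylor's formula for $\rho_j\le1/2$, and the preceding paragraph for $\rho_j>1/2$, give

$$\mathbb E\Psi(\rho_j)-\mathbb E\Psi(0)=\theta_j^\ell+o(\rho_j^2)+O(e^{-cn}).$$

Switch on the correlations one at a time. Under independence $\mathbb EW_\ell=O(1)$ by (F4), so $\mathbb EW_\ell=t_\ell+o(s)+O(1)$. ∎

**Lemma A.3.** *Let $w^\pi$ be a fixed word $w$ with $\Pi$ or $\Pi^\top$ inserted between successive letters. Let $\zeta$ be the largest $|\tau(w')|$ over words with $|w'|\le|w|$, and put $\beta=\sqrt{m/n}+\zeta+\sqrt{\log n/n}$. Conditionally on the orbit, for all $i,j$ and $2\le k\le\log n$,*

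$$\|(w^\pi-w)_{ij}\|_{L^k}\le C\beta\,(\sqrt{k/n}+\zeta).$$

*Proof.* Write each inserted matrix as $I+E$, where $\|E\|\le2$ and $E$ is supported on the moved set $S$. It suffices to bound

$$F=e_i^\top w_0E_1w_1\cdots E_hw_he_j,\qquad h\ge1,$$

where $w_0,\dots,w_h$ are consecutive pieces of $w$.

Differentiating with respect to $O$ in one piece at a time gives

$$|\nabla F|\le C\big(\|(w_0^\top e_i)_S\|+\|(w_he_j)_S\|\big).$$

Each norm on the right is $C$-Lipschitz in $O$ and has second moment $O((m+1)/n+\zeta^2)$. Two applications of (F3) give $\|F-\mathbb EF\|_{L^k}\le C\beta\sqrt{k/n}$.

Apply (F4) with last matrix $e_je_i^\top$. Every noncrossing partition has an interval block, and consecutive pieces multiply to a word. Expanding cumulants in moments therefore shows that every $\kappa_\sigma$ is $O(\zeta)$. For the partition into singletons it is $O(\zeta^2)$. For any other partition, $\sigma^c$ has a block containing only matrices $E$, which contributes $O(m/n)$. The block containing $e_je_i^\top$ absorbs the factor $n$. Thus $|\mathbb EF|\le C(\zeta^2+\zeta m/n+1/n)$. ∎

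### A.2. Proof of Theorems 4.1 and 4.3(i)

Put $\mu^2=n^{-1}\sum_{\ell\le K}W_\ell^2$. By Lemma A.2, $\mu^2/\mathcal I_K\to1$ in probability. By (F1), $\sqrt n\,\zeta\le C\mu$ for words of length at most $2K$. Let

$$Z^0=\mu^{-1}\sum_{\ell\le K}W_\ell(AB)^\ell=\mu I+\mathcal E.$$

The matrix $\mathcal E$ is traceless. By (F2) and Lemma A.1, boundedly many entries of $\mathcal E$ are asymptotically independent standard normals, including for deviations of order $\sqrt{\log n}$.

The entry $[(A\tilde B)^\ell]_{i,\pi(j)}$ equals $(w^\pi)_{ij}$ for $w=(AB)^\ell$. Sum Lemma A.3 with $k=2$ over the entries with $i=\pi(j)$. Each moved index adds a further $O(n^{-1/2}+\zeta)$ in conditional $L^2$ norm. This gives $\tilde W_\ell=W_\ell+o_P(\sqrt n\,\mu)$. Lemma A.3 with $k=2$ and $k=\log n$ now yields

$$Z_{i,\pi(j)}=Z^0_{ij}+o_P(1+\mu),\qquad\max_{i,j}|Z_{i,\pi(j)}-Z^0_{ij}|=o_P(\sqrt{\log n}+\mu). \tag{8}$$

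Taking $j=\pi^{-1}(i)$ proves Theorem 4.1.

For Theorem 4.3(i), fix $\eta>0$ and an integer $k_0>1/\eta$. Along a path or cycle with a fixed number $k$ of steps, the sum $\sum_r(\mathcal E_{i_ri_{r+1}}-\mathcal E_{i_ri_r})$ involves $2k$ distinct entries. It exceeds $(2+\eta)k\sqrt{\log n}$ with conditional probability $n^{-k(1+\eta/2)^2+o(1)}$.

There are at most $n^k$ cycles and $n^{k+1}$ paths with $k$ steps. With probability tending to one, the bound therefore holds for all cycles shorter than $2k_0$ and all paths with $k_0\le k<2k_0$. Longer cycles are unions of such paths, so it holds for every cycle.

Compare $\pi$ with $\pi\circ\gamma$ in the assignment problem. By (8), each nontrivial cycle of $\gamma$, of length $k$, changes the objective by at most

$$k\left[(2+\eta)\sqrt{\log n}-\mu+o_P(\sqrt{\log n}+\mu)\right].$$

This is negative when $2+\eta<\sqrt{4+\varepsilon}$. ∎

### A.3. Proof of Theorem 4.4

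Let $E=e_ie_i^\top$. Multiply row $i$ of both data matrices by $\sqrt\omega$ and differentiate at $\omega=1$. Then $\dot P=(PEP^\perp+P^\perp EP)/2$, that is,

$$\dot A=\sigma_aE+(\tfrac12-a)(AE+EA)-\sigma_aAEA,$$

and likewise for $B$. Hence $\mathrm{EIF}_i(h)=n\,M(A,\tilde B)_{ii}$, where

$$M(A,B)=2(1-a-b)\sum_\ell c_\ell(AB)^\ell+\sum_{r=0}^K\Big[(\sigma_bc_{r+1}-\sigma_ac_r)(AB)^rA+(\sigma_ac_{r+1}-\sigma_bc_r)(BA)^rB\Big].$$

Scaling all weights together changes nothing, so $\operatorname{tr}M(A,B)=0$.

Let $i'=\pi^{-1}(i)$. By Lemma A.3, up to $o_P(n^{-1/2})$, the three kinds of words in $M(A,\tilde B)_{ii}$ may be replaced by their correctly paired versions at positions $(i,i')$, $(i,i)$ and $(i',i')$, respectively.

By (F2) and Lemma A.1, these entries are asymptotically independent Gaussians, whether or not $i=i'$. Their variance is $1/n$ for even words and $2/n$ for odd words, so the total variance is $4V/n$. If $i=i'$, the conditional mean is zero. Otherwise the even words lose their means, leaving $-2(1-a-b)\sum_\ell c_\ell W_\ell/n$. Lemma A.2 completes the proof. ∎

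### A.4. Proof of Theorem 3.1

Call a sequence of pairs $(A,B)$ **regular** if, for some $C$, every fixed word satisfies $\tau(w)\to0$ and $\limsup\|w\|\le C|w|^C$. We prove (3) along every regular sequence.

We may decrease $\delta$ so that (A2) holds throughout $\mathcal N_\delta$. Under any prior on $\mathcal N_\delta$, Lemma A.2 and a diagonal argument then give conjugation-invariant events $\mathcal R_n$, of probability tending to one, along which every sequence is regular.

*The prior.* Let $d_j=z(\rho_j)^{-1/2}$, with $d_j=0$ when $\rho_j=0$. Pad with zeros to form an $n\times n$ diagonal matrix $D$. Note that $d_j\asymp\rho_j$. For independent standard Gaussian $G\in\mathbb R^{n\times p}$ and $H\in\mathbb R^{n\times q}$, put

$$\Gamma=(G^\top G)^{-1/2}G^\top DH(H^\top H)^{-1/2}.$$

Let $\chi(\Gamma)$ indicate that the singular values of $\Gamma$ belong to $\mathcal N_\delta$. Reweight the law of $\Gamma$ by $\chi(\Gamma)\det(I-\Gamma\Gamma^\top)^{-n/2}$ and normalize. The weight is bounded, and (10) below shows that its mean is positive.

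Given $\Gamma$, draw the data with precision matrix

$$\begin{pmatrix}I&-\Gamma\\-\Gamma^\top&I\end{pmatrix}.$$

The canonical correlations of this law are the singular values of $\Gamma$.

*The likelihood.* The determinant in the prior cancels the Gaussian normalizing constant. Relative to independent standard entries, the density of $(X,Y)$ is thus proportional to $\mathbb E[\chi(\Gamma)\exp\langle\Gamma,X^\top Y\rangle]$, with $G,H$ standard.

Write the polar decompositions $X=U_XS_X$ and $Y=U_YS_Y$, and let $R=U_X^\top U_Y$. Integrate out $S_X,S_Y$ under the reference law. They are independent of all the frames and are distributed as $(G^\top G)^{1/2}$ and $(H^\top H)^{1/2}$. Consequently $(\Gamma,S_X\Gamma S_Y)$ has the law of $(\Gamma,G^\top DH)$.

Denote the rows of $G,H$ by $g_j,h_j$. Whenever $\max_jd_j\|R\|<1$, Gaussian integration gives the exact identity

$$L\ \propto\ \mathbb E\Big[\chi(\Gamma)\exp\sum_jd_jg_j^\top Rh_j\Big]=\prod_j\det(I-d_j^2RR^\top)^{-1/2}\cdot\mathbb E^R\chi(\Gamma). \tag{9}$$

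Under $\mathbb E^R$, the pairs $(g_j,h_j)$ are independent Gaussians whose precision has identity diagonal blocks and cross block $-d_jR$. The expression depends only on the singular values $\hat\rho_j$ of $R$. By (4), it remains to prove that

$$\mathbb E^R\chi(\Gamma)\to1. \tag{10}$$

*The spectrum under $\mathbb E^R$.* Regularity bounds the spectral radius of $AB$ by $1+o(1)$. By (F1) and (A2), it follows that $\max_jd_j\|R\|\le1-c$. The row covariances are therefore bounded and equal $I+O(d_j)$. By (5), uniformly in $j$,

$$n^{-1}\mathbb E^R\|g_j\|^2=a+\frac{\rho_j^2}{1-\rho_j^2}+o(1), \tag{11}$$

and the same holds for $h_j$ with $b$ in place of $a$.

The nonzero singular values of $\Gamma$ are those of $\Gamma_0=P_GDP_H$, where $P_G,P_H$ are the column-space projections. Take $J$ and $\epsilon_n$ as in Lemma A.2. Couple the rows outside $J$ with independent standard rows. This changes each projection by $O_P(\epsilon_n)$ in norm. It changes $\Gamma_0$ by $o_P(1)$ in norm and by $o_P(\sqrt s)$ in Frobenius norm. We may therefore take those rows to be standard.

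Let $S_0=G_{J^c}^\top G_{J^c}$. Then

$$(P_G)_{JJ}=I-(I+G_JS_0^{-1}G_J^\top)^{-1}.$$

The Wishart matrix $S_0$ is rotation invariant, with $\|S_0^{-1}\|=O_P(1/n)$ and $\operatorname{tr}S_0^{-1}=p/(n-p)+o_P(1)$. Since $|J|=o(n)$, the Hanson–Wright inequality, a net and (F3) give

$$G_JS_0^{-1}G_J^\top=\operatorname{diag}\Big(\frac{\mathbb E^R\|g_j\|^2}{n-p}\Big)+o_P(1)$$

in norm. By (11), $(P_G)_{JJ}=\operatorname{diag}(a+(1-a)\rho_j^2)+o_P(1)$, and similarly for $P_H$. By the definition of $z$, the singular values of $\Gamma_J=P_GD_JP_H$ are $\rho_j(1+o_P(1))$, uniformly in $j\in J$.

We have $\|\Gamma_0-\Gamma_J\|=O(\epsilon_n)$, and both matrices have squared Frobenius norm $O(s)$. Hence $\|\Gamma_0\|\le\rho_1+o_P(1)$. Telescoping gives, for each $\ell\ge2$,

$$\operatorname{tr}(\Gamma_0\Gamma_0^\top)^\ell=\sum_j\rho_j^{2\ell}+o_P(s).$$

For $\ell=1$, split $\|\Gamma_0\|_F^2=\sum_{i,j}d_id_j(P_G)_{ij}(P_H)_{ij}$ into four parts.

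- The block $J\times J$ gives $\sum_{J}\rho_j^2+o_P(s)$.
- The diagonal outside $J$ gives $\sum_{J^c}\rho_j^2+o_P(s)$, because the leverages there tend to $a$ and $b$.
- The mixed blocks give $2\sum_{j\notin J}d_j(\Gamma_J)_{jj}$.
- The rest is a sum over unordered pairs of distinct indices outside $J$.

Changing the sign of one row of $G$ outside $J$ preserves the law. So in each of the last two sums the terms are centered and orthogonal, and each sum has second moment $O(s)$. Both are $o_P(s)$ because $s\to\infty$. This proves (10). ∎

### A.5. The likelihood ratio of a transposition

Let $\mathbf M$ be the law with density $L$. For a unit vector $v$, let $S_v=I-2vv^\top$ act on pairs by $(A,B)\mapsto(A,S_vBS_v)$. This is an involution preserving the reference law. Write $\lambda_v=\log(L\circ S_v/L)$. For $v=(e_i-e_j)/\sqrt2$, the matrix $S_v$ is the transposition of $i$ and $j$, and we write $\lambda_{ij}$.

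**Lemma A.4.** *Assume (A1), (A2) and $c\le\mathcal I\le4\log n$. There is a traceless, conjugation-equivariant matrix $N(A,B)$ such that, with $\mathbf M$-probability tending to one,*

$$\|N\|\le C\sqrt{n\mathcal I},\qquad\tau(NN^\top)=(1+o(1))\,n\mathcal I,\qquad\tau(N^2)=o(n\mathcal I), \tag{12}$$

*and, simultaneously for all $i\ne j$,*

$$\lambda_{ij}\ge N_{ij}+N_{ji}-N_{ii}-N_{jj}-(2+o(1))\,\mathcal I. \tag{13}$$

*Proof.* Here $s\asymp\sqrt{n\mathcal I}$. Call a sequence of triples $(A,B,v)$ regular if the pairs are regular and $v^\top wv\to0$ for each word.

Reflection preserves regular triples. To see this, expand a word in $A$ and $S_vBS_v$. Terms with two or more internal factors $vv^\top$ contain some $v^\top w'v$ and vanish in the limit. The remaining terms obey a polynomial norm bound. Normalized traces change by $O(1/n)$, and every term of the new quadratic form in $v$ contains some $v^\top w'v$. Thus (3) applies both before and after reflection.

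*Step 1: expansion.* Put $R_\theta=(I-\theta AB)^{-1}$ for $0\le\theta\le\theta_1$. On regular sequences its power series converges geometrically, uniformly in $\theta$. Let

$$u_\theta=(x,y,y')=v^\top(ABR_\theta,\ R_\theta A,\ BR_\theta)\,v.$$

Apply the matrix determinant lemma to the block matrix with identity diagonal and off-diagonal blocks $-\sqrt\theta AS_v$ and $-\sqrt\theta BS_v$. It gives

$$\frac{\det(I-\theta AS_vBS_v)}{\det(I-\theta AB)}=(1+2\theta x)^2-4\theta yy'.$$

Write the logarithm of the right side as $2\theta\phi_\theta(u_\theta)$. The derivatives of $\phi_\theta$ are bounded near zero, uniformly in $\theta$, and $\nabla\phi_\theta(0)=(2,0,0)$.

Let $\bar u_\theta$ be the vector of normalized traces of the same three matrices. It tends to zero uniformly. Define

$$\Delta=\sum_j\theta_j\phi_{\theta_j}(\bar u_{\theta_j}),\qquad r_v=\sum_j\theta_j\|u_{\theta_j}-\bar u_{\theta_j}\|^2.$$

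Taylor's formula at $\bar u_\theta$ gives, on regular triples,

$$\lambda_v=-\Delta-2v^\top Nv+O(r_v)+o(1). \tag{14}$$

Here $N$ is traceless, equivariant and independent of $v$. It differs by $o(s)$ in norm from $\sum_j\theta_jABR_{\theta_j}=\sum_\ell t_\ell(AB)^\ell$. Now (F2) gives (12).

Conditionally on the orbit, $v$ is uniform on the sphere, so $r_v$ has subexponential norm $O(s/n)$. A union bound shows that, with probability tending to one, all transpositions give regular triples with $r_v=O(s\log n/n)=o(1)$. It remains to bound $\Delta$.

*Step 2: the drift.* Write a standard Gaussian vector $g$ as $\|g\|v$. For fixed $\kappa$, Jensen's inequality and (12) give

$$\mathbb E_ve^{-2\kappa v^\top Nv}\le\mathbb Ee^{-2\kappa g^\top Ng/n}=e^{(2\kappa^2+o(1))\mathcal I}.$$

Also $\mathbb E_ve^{Cr_v}\to1$ for every fixed $C$. Hölder's inequality, with $\kappa\downarrow1$, gives on regular orbits

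$$\mathbb E_v\exp(-2v^\top Nv+Cr_v)\le e^{(2+o(1))\mathcal I}. \tag{15}$$

Fix $v$ and an event $\mathcal G_n$ of regular triples with probability tending to one. Reflection changes the three matrices in $u_\theta$ by bounded matrices of bounded rank. It therefore changes $\Delta$ by $O(s/n)=o(1)$.

Let $2<x'<x$ and $E=\mathcal G_n\cap\{\Delta\ge x\mathcal I\}$. Change variables by $S_v$, use (14), and apply (15) on each orbit meeting $S_vE$. Since $\Delta$ is constant on orbits,

$$\mathbf M(E)=\int_{S_vE}e^{\lambda_v}\,d\mathbf M\le e^{-(x-2-o(1))\mathcal I}\,\mathbf M(\Delta\ge x'\mathcal I).$$

Thus $F(x)=\limsup_n\mathbf M(\Delta\ge x\mathcal I)$ satisfies $F(x)\le e^{-c(x-2)}F(x')$. Iterating over $k$ steps between $(x+2)/2$ and $x$ gives $F(x)\le e^{-ck(x-2)/2}$ for every $k$. So $F(x)=0$ for all $x>2$, and (13) follows. ∎

By (12) and Lemma A.1, boundedly many entries of $N/\sqrt{\mathcal I}$ are asymptotically independent standard normals, including for deviations of order $\sqrt{\log n}$.

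### A.6. Proof of Theorem 4.2

Take $i=1$ and fix $k$. Let $\bar\beta$ be the power averaged over the prior and over the transpositions $(1,j)$ with $2\le j\le k+1$. For every $y>0$, the Neyman–Pearson inequality gives

$$1-\bar\beta+y\alpha+o(1)\ge\mathbb E_{\mathbf M}\min\Big(y,\ \frac1k\sum_je^{\lambda_{1j}}\Big).$$

By Lemma A.4, the lower limit of the right side is at least

$$\mathbb E\min\Big(y,\ \frac1k\sum_j\exp\big[\sqrt{I_\infty}\,(G_{1j}+G_{j1}-G_{11}-G_{jj})-2I_\infty\big]\Big),$$

where the $G_{ij}$ are independent standard normals. As $k\to\infty$, the average converges almost surely to $\exp(-\sqrt{I_\infty}\,G_{11}-I_\infty/2)$.

Choose $y=\exp(\sqrt{I_\infty}\,z_\alpha-I_\infty/2)$. The limiting expectation is then $y\alpha+\Phi(z_\alpha-\sqrt{I_\infty})$. The smallest power is at most $\bar\beta$ for every $k$, which proves the theorem. ∎

### A.7. Proof of Theorem 4.3(ii)

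Use the prior of Theorem 3.1, and let $\pi$ be uniform on the permutations of $\{1,\dots,m\}$. Maximum likelihood is the Bayes rule. It fails whenever $\lambda_{ij}>0$ for some $i<j\le m$, where $\lambda_{ij}$ is evaluated at the correctly paired data.

Condition on the orbit and fix $\kappa\in(0,1)$. Let $\mathcal C$ count the pairs $i<j\le m$ for which $N_{ij},N_{ji},-N_{ii},-N_{jj}$ all exceed $\kappa\sqrt{\mathcal I\log n}$. One pair involves four entries, two overlapping pairs involve seven, and two disjoint pairs involve eight. Lemma A.1 gives

$$\mathbb E\,\mathcal C=n^{2-2\kappa^2+o(1)},\qquad\mathbb E\,\mathcal C^2\le n^{o(1)}\big(n^{4-4\kappa^2}+n^{3-7\kappa^2/2}+n^{2-2\kappa^2}\big).$$

The first term dominates, so $\Pr(\mathcal C>0)\ge n^{-o(1)}$.

The variable

$$F=\max_{i<j\le m}\frac{N_{ij}+N_{ji}-N_{ii}-N_{jj}}{\sqrt{\mathcal I}}$$

is $C\sqrt n$-Lipschitz in $O$. By (F3), it has sub-Gaussian fluctuations of order one. It exceeds $4\kappa\sqrt{\log n}$ with probability at least $n^{-o(1)}$, so its mean is at least $(4\kappa-o(1))\sqrt{\log n}$. Letting $\kappa\uparrow1$ gives $F\ge(4-o_P(1))\sqrt{\log n}$. By (13),

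$$\max_{i<j\le m}\lambda_{ij}\ge\sqrt{\mathcal I}\,\Big[(4-o_P(1))\sqrt{\log n}-(2+o_P(1))\sqrt{\mathcal I}\Big].$$

This is positive with probability tending to one, because $\mathcal I\le(4-\varepsilon)\log n$. The Bayes probability of success tends to zero, and hence so does the minimum probability of success of any invariant estimator. ∎

## Appendix B: Abbreviations and symbols

| Symbol | Meaning |
|---|---|
| CCA, IF, EIF | Canonical correlation analysis, influence function, empirical IF |
| $P,Q$ and $A,B$ | Column-space projections and their standardized versions |
| $\rho_c$, $\theta_j$ | Critical correlation, and $\rho_j^2/\rho_c^2$ |
| $t_\ell$, $W_\ell$ | $\sum_j\theta_j^\ell$, and $\operatorname{tr}(AB)^\ell$ |
| $\mathcal I$, $\mathcal I_K$ | Information about one pairing, and its truncation |
| $\pi$, $m$ | Unknown permutation, and bound on the number of outliers |
| $Z$, $T_i$ | Score matrix and outlier index |
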